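# Beyond the Robustness Limit: Hidden Margins of Interval Abstractions with Epistemic Uncertainty and Regular Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system with stochastic noise and uncertain parameters can be abstracted by asking how often its random set of possible successors lies inside a cell, and how often it touches the cell. The resulting interval Markov decision process (iMDP) certifies a reach-avoid probability for a stated parameter range. We ask how far outside this range the certificate stays true, and what the surplus costs. We assume a positive noise density with locally Lipschitz logarithm.

For rectangular cells of width $h$ and Lipschitz constant $L$, we find the sharp factor by which successor boxes can grow without invalidating the intervals between cells. For small boxes it tends to $\coth(Lh/2)$. For cells of any shape and small diameter $h$, a certificate built for uncertainty level $w$ holds up to a level of order $\min\{1,w/h\}$, for every horizon.

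If the optimal value one step ahead varies along an uncertain direction, every partition loses at least $(C_\star-o(1))\sqrt w$ in certified probability, with an explicit $C_\star>0$. The uncertainty itself costs only $O(w)$. For fully actuated systems with specifications made of boxes, the square-root rate is attained, and $C_\star$ is exact for two steps and ellipsoidal input sets. For such systems and known $L$, shrinking the successor boxes gives a sound certificate with loss $O(h+w)$.

## 1 Introduction

**Two kinds of uncertainty.** A controller has to cope with random noise and with parameters known only up to a range. Badings, Romao, Abate, and Jansen (2023) handle both in one finite abstraction. For each noise value, they collect all successor states that the parameters could produce. The chance that this set lies inside a cell bounds the transition probability from below, and the chance that it touches the cell bounds it from above. Both are estimated by counting samples, so we call the resulting iMDP a *counting abstraction*. Solving it yields a controller and a *certificate*, that is, a lower bound on the controller's reach-avoid probability.

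**The robustness limit.** Those authors call the edge of the parameter range the robustness limit. In one experiment, their certificates survive well past it. In another, finer partitions give better certificates. We study how the two effects are related.

> **Problem.** How much more epistemic uncertainty does a counting abstraction tolerate than it was built for, and how much certified probability does the surplus cost under the best partition?

**Cell boundaries act as uncertainty.** A successor set of width $w$ straddles a boundary between cells of width $h$ with probability about $w/h$. The intervals record this mass as undecided but forget which cells it lay between, so the iMDP may send it to distant cells. A true shift by $w$ changes the noise density only by a relative amount $Lw$. For regular noise, this mismatch has three consequences.

**1) Hidden margins.** Certificates tolerate on the order of $1/h$ times the stated uncertainty when $w\le h$ and $h$ is small. We give the sharp margin for transitions between rectangular cells (Theorem 1), and a margin for the whole certificate with cells of any shape (Theorem 2).

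**2) A square-root law.** Small cells waste probability on this margin, and large cells resolve the value function poorly. Under a nondegeneracy condition, no partition reduces the total loss below order $\sqrt w$ (Theorem 3).

**3) Deflation.** If $L$ is known, one may understate the uncertainty between grid cells by the factor $Lh$ and remain sound for small $w$. For fully actuated systems, this restores a loss linear in $w$ (Theorem 4).

**Contributions.** To our knowledge, these are the first results that extend such certificates beyond their parameter range, and the first to bound their loss from below over all partitions. The margins are large when the noise spreads over many cells. The drone experiment that prompted our question has almost no noise, and we do not claim to explain the margin seen there.

### Related Work

**Interval abstractions.** Interval MDPs are due to Givan, Leach, and Dean (2000). The counting bounds are the lower and upper probabilities of Dempster (1967). They extend the point counts of Badings et al. (2022), and a similar rule underlies noise partitioning (Skovbekk et al. 2023). Jaeger et al. (2020) study convergence under refinement for abstractions of a known transition kernel.

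**Conservatism of intervals.** The closest work is by Gracia and Lahijanian (2025, 2026). They develop set-valued abstractions, which remember where undecided mass may go. These meet a sufficient condition for asymptotic optimality, whereas iMDP abstractions have no such guarantee. A recent preprint treats unknown systems (arXiv:2612.20254). Thus it is already known that intervals can be conservative. We quantify the loss under the best partition as a function of the epistemic uncertainty, and we identify the robustness that it buys.

**Techniques.** Likelihood ratios of shifted log-Lipschitz densities are familiar from differential privacy (Dwork et al. 2006). Lemma 1 uses the single-crossing argument of Karlin and Novikoff (1963). Theorem 3 balances local cell sizes as in high-resolution quantization (Gray and Neuhoff 1998), and uses slicing and localization as in variational convergence (Braides 2002).

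## 2 Problem Statement

We write $|\cdot|$ for the Euclidean norm and $s_+=\max\{s,0\}$. Boxes are axis-parallel.

### Models with a Level of Uncertainty

The state $x_k\in\mathbb R^n$ follows

$$x_{k+1}=A(\alpha)x_k+B(\alpha)u_k+q_k+\eta_k, \tag{1}$$

where $A$ and $B$ are affine in $\alpha$, and $u_k$ lies in a compact convex set $\mathcal U$. Fix a parameter polytope $\Gamma$, a nominal value $\hat\alpha\in\Gamma$ with matrices $\hat A,\hat B$, and a compact convex set $\mathcal Q\ni0$.

A *plant of level* $w\ge0$ uses $\alpha\in\hat\alpha+w(\Gamma-\hat\alpha)$ and $q_k\in w\mathcal Q$. Both may vary with time and depend on the past, but not on the current or future noise. Its deviation from the nominal model at state $x$ lies in $wE(x)$, where

$$E(x)=\{(A(\alpha)-\hat A)x+(B(\alpha)-\hat B)u+q:\ \alpha\in\Gamma,\ u\in\mathcal U,\ q\in\mathcal Q\}.$$

This set is compact and star-shaped about $0$. The task is to reach a goal set $\mathcal G$ within $K$ steps without first leaving a safe set $\mathcal Z$. The following assumption holds throughout.

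**Assumption 1.** The noise is i.i.d. with a positive density $\phi$, and $\log\phi$ is locally Lipschitz. The set $\mathcal Z$ is compact, $\mathcal G\subseteq\mathcal Z$ is Borel, both $\mathcal G$ and $\mathcal Z\setminus\mathcal G$ have interior points, and $x_0\in\mathcal Z\setminus\mathcal G$.

Nondegenerate Gaussian, Laplace, and Student noise all qualify.

### Reach-Avoid Values

Let $\mathcal R(x)=\hat Ax+\hat B\mathcal U$. The optimal nominal value $V_k$ equals $1$ on $\mathcal G$ and $0$ outside $\mathcal Z$. On $\mathcal Z\setminus\mathcal G$, we have $V_K=0$ and

$$V_k(x)=\max_{y\in\mathcal R(x)}W_k(y),\qquad W_k(y)=\mathbb E\,V_{k+1}(y+\eta).$$

Let $Y=\hat A\mathcal Z+\hat B\mathcal U$, and let $Y^+$ be its closed unit neighborhood. On $\mathcal Z-Y^+$, the density is Lipschitz and lies between positive constants $\phi_{\min}$ and $\phi_{\max}$. Hence there is a constant $\beta$ such that

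$$|\mathbb E\,v(y+\eta)-\mathbb E\,v(y'+\eta)|\le\beta|y-y'|\qquad(y,y'\in Y^+) \tag{2}$$

for every Borel $v:\mathbb R^n\to[0,1]$ that vanishes outside $\mathcal Z$. In particular, $V_k$ is Lipschitz on $\mathcal Z\setminus\mathcal G$.

Let $\bar d\ge1$ bound the lengths of all vectors in $E(x)$ for $x\in\mathcal Z$. By (2) and induction, the optimal nominal controller succeeds with probability at least $V_0(x_0)-K\beta\bar dw$ on every plant of level $w\le1/\bar d$. *The uncertainty itself therefore costs $O(w)$.*

### Counting Abstractions

Choose disjoint Borel cells $P_1,\dots,P_J\subseteq\mathcal Z$, and call the rest of $\mathbb R^n$ the absorbing cell $P_0$. Choose finitely many compact target sets. A target $T$ is *enabled* in $P_i$ if it meets $\mathcal R(x)$ for every $x\in P_i$. The corresponding control steers the nominal successor into $T$.

For each enabled pair, choose a compact *successor set* $S\supseteq T+\Delta_i$, where $\Delta_i=w\bigcup_{x\in P_i}E(x)$. Its exact counting intervals are

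$$\big[\ \mathbb P\{S+\eta\subseteq P_j\},\ \ \mathbb P\{(S+\eta)\cap P_j\ne\emptyset\}\ \big]. \tag{3}$$

These events are coanalytic or analytic, hence Lebesgue measurable.

**Definition 1.** A *counting abstraction of level $w$* is an iMDP whose intervals $[\underline p_j,\bar p_j]$ contain those in (3). It has *mesh* $h$ if $P_1,\dots,P_J$ cover $\mathcal Z$ and have diameter at most $h$.

The sampled iMDP of Badings et al. (2023) is of this kind whenever its confidence bounds hold. Their implementation uses rectangular cells and takes $S$ to be a bounding box.

A policy selects an enabled target for each cell and time. Its values $v_k$, viewed as functions constant on cells, equal $1$ on *goal cells*, which are those contained in $\mathcal G$. They equal $0$ on $P_0$, on other cells with no enabled target, and on all non-goal cells at time $K$. Every remaining cell is *active* and has value

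$$\min_p\sum_jp_jv_{k+1}(j)=\max_{t\in[0,1]}\Big\{t+\sum_j\underline p_j(v_{k+1}(j)-t)_+-\sum_j\bar p_j(t-v_{k+1}(j))_+\Big\}. \tag{4}$$

The minimum is over distributions within the intervals. The equality is linear programming duality, and $t\in[0,1]$ suffices because $\sum_j\underline p_j\le1\le\sum_j\bar p_j$.

The certificate is $\lambda=v_0(x_0)$. The nominal transition law always lies within the intervals, so backward induction gives

$$v_k\le V_k. \tag{5}$$

**Formal problem.** Find levels $w'>w$ such that the controller succeeds with probability at least $\lambda$ on every plant of level $w'$. Determine the behavior as $w\to0$ of $\lambda^\star(w)$, the supremum of $\lambda$ over all counting abstractions of level $w$ and all policies.

## 3 Hidden Margins

### Rectangular Cells

For $L,h>0$ and $a\ge0$, define

$$\rho(a)=\frac1L\log\frac{\sinh(L(h/2+a))}{\sinh(Lh/2)}=\int_0^a\coth(L(h/2+s))\,ds\ \ge\ a\coth(L(h/2+a)). \tag{6}$$

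**Lemma 1.** Let $I$ be an interval of length at most $h$. Obtain $I^-$ and $I^+$ by moving both endpoints inward and outward by $a$, where $I^-$ may be empty. If $|s|\le\rho(a)$ and $\log\psi$ is $L$-Lipschitz on an interval containing $I^+$ and $I+s$, then

$$\int_{I^-}\psi\ \le\ \int_{I+s}\psi\ \le\ \int_{I^+}\psi .$$

*Proof.* Center $I$ at $0$ and let $\ell>0$ be its half-length. The claim follows by inclusion if $|s|\le a$, so by symmetry assume $s>a$.

The function $\mathbf 1_{I+s}-\mathbf 1_{I^+}$ is nonpositive to the left of $\xi=\ell+a$ and nonnegative to the right. Since $\psi(x)e^{-Lx}$ is nonincreasing,

$$\int(\mathbf 1_{I+s}-\mathbf 1_{I^+})\psi\le\psi(\xi)e^{-L\xi}\,\frac2L\big(e^{Ls}\sinh(L\ell)-\sinh(L(\ell+a))\big)\le0 .$$

The last step uses $s\le\rho(a)\le\int_0^a\coth(L(\ell+u))\,du$.

For the lower bound we may assume $a<\ell$. The function $\mathbf 1_{I^-}-\mathbf 1_{I+s}$ is nonnegative to the left of $\xi=s-\ell$ and nonpositive to the right. Since $\psi(x)e^{Lx}$ is nondecreasing,

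$$\int(\mathbf 1_{I^-}-\mathbf 1_{I+s})\psi\le\psi(\xi)e^{L\xi}\,\frac2L\big(\sinh(L(\ell-a))-e^{-Ls}\sinh(L\ell)\big)\le0 ,$$

because $s\le\int_0^a\coth(L(\ell-u))\,du$. ∎

**Theorem 1 (Sharp margin for boxes).** Let the cells $P_j$, $j\ge1$, be boxes with sides at most $h$. Let each successor set $S$ be a box with half-widths $a_r$, and let $S^+$ be a concentric box with half-widths $e_r\in[a_r,\rho(a_r)]$. Suppose that $\log\phi$ is $L$-Lipschitz in each coordinate on every $P_j-S^+$, $j\ge1$.

(a) For all $b\in S^+$ and $j\ge1$, we have $\underline p_j\le\mathbb P\{b+\eta\in P_j\}\le\bar p_j$.

(b) Suppose that a plant's successor before noise always lies in $S^+$, and that its probability of entering $P_0$ is at most $\Lambda\bar p_0$ at each step, where $\Lambda\ge1$. Then it fails with probability at most $\Lambda(1-\lambda)$, for every horizon.

(c) For all $L,h,a>0$ and $e>\rho(a)$, there is a scalar model with Laplace noise and $S=[-a,a]$ whose certificate is false under the shift $e$. This holds even if $\bar p_0$ is computed from $[-e,e]$.

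Part (a) follows by applying Lemma 1 in each coordinate. Appendix A contains the details and all other deferred proofs.

**The absorbing cell.** This cell is large, so its interval gains no comparable margin. If $\bar p_0$ alone is computed from $S^+$, then $\Lambda=1$ and the certificate holds exactly. If nothing is changed and $L$ is a global constant, comparison with the nearest point of $S$ gives $\Lambda=\max_S\exp(L\sum_r(e_r-a_r))$. This factor is paid once for the whole horizon.

**From boxes to parameters.** Take $e_r=\rho(a_r)$, let $\bar a$ bound all half-widths $a_r$, and put $\kappa=\coth(L(h/2+\bar a))$. For $y\in T$ and $d\in wE(x)$, both $y$ and $y+d$ lie in $S$, so $|d_r|\le2a_r$. Hence $y+\frac{1+\kappa}2d\in S^+$, and part (b) covers level $\frac{1+\kappa}2w$. If $\Gamma-\hat\alpha$ and $\mathcal Q$ are symmetric, then $|d_r|\le a_r$ and it covers level $\kappa w$.

### Cells of Any Shape

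The next lemma charges the abstraction whenever a cell boundary separates two possible successors.

**Lemma 2 (Cut inequality).** Let $x$ lie in an active cell at time $k$, let $y$ belong to the selected target, and write $v=v_{k+1}$. There are $t\in[0,1]$ and a bounded function $\chi$ such that $v_k(x)\le\mathbb E\,\chi(y+\eta)$ and, for all $z$ and all $d,d'\in wE(x)$,

$$\chi(z)\le v(z+d). \tag{7}$$

If $z+d$ and $z+d'$ lie in different cells, then also

$$\chi(z)\le t-(t-v(z+d))_+-(t-v(z+d'))_+ . \tag{8}$$

*Proof.* Take a maximizer $t$ in (4). With $H=z+wE(x)$, define

$$\chi(z)=t+\sum_{j:\,H\subseteq P_j}(v(j)-t)_+-\sum_{j:\,H\cap P_j\ne\emptyset}(t-v(j))_+ .$$

Since $y+wE(x)\subseteq S$, Eqs. (3) and (4) give $v_k(x)\le\mathbb E\,\chi(y+\eta)$. The first sum is at most $(v(z+d)-t)_+$ and the second is at least $(t-v(z+d))_+$, which proves (7). If the two points lie in different cells, the first sum is empty and the second includes both cells. This proves (8). ∎

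We can now treat the abstraction as it stands, including its absorbing cell.

**Theorem 2 (Margin for any partition).** There are $c,h_0>0$, independent of $K$, such that the following holds for every counting abstraction of level $w$ and mesh $h\le h_0$, and every policy.

(a) The certificate is valid for all plants of level $c\min\{1,w/h\}$.

(b) Suppose that every $E(x)$, $x\in\mathcal Z$, contains a vector of length at least $d_0\in(0,1]$. If $w\le1$ and $h\le c\,d_0w$, then $\lambda=0$.

Under the hypothesis of (b), refinement at a fixed level thus ends in a vacuous certificate. Section 6 shows that the order $w/h$ in (a) cannot be improved.

## 4 The Price of the Margin

One might hope to avoid the cost with cells adapted to the problem. To quantify what is achievable, let $O$ be the interior of $\mathcal Z\setminus\mathcal G$, and let $Y^\star$ be the set of maximizers of $W_0$ on $\mathcal R(x_0)$. Define

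$$\omega(p)=\max_{d,d'\in E(x_0)}p\cdot(d'-d),$$

$$C_\star=\min_{y\in Y^\star,\ t\in[0,1]}\ \int_O\phi(z-y)\sqrt{2\,\omega(\nabla V_1(z))\,|V_1(z)-t|}\ dz. \tag{9}$$

Our constructions, but not our lower bound, need one more assumption.

**Assumption 2.** The set $\hat B\mathcal U$ has interior points (full actuation), $\mathcal G$ is a box, and $\mathcal Z$ is a finite union of full-dimensional boxes.

An *$h$-grid* partitions $\mathcal Z$ into boxes with sides in $[h/2,h]$, each inside or outside $\mathcal G$. Its targets are the single points of a finite $h$-net of $Y$.

**Theorem 3 (Square-root law).** Let $K\ge2$.

(a) We have
$$\liminf_{w\to0}\frac{V_0(x_0)-\lambda^\star(w)}{\sqrt w}\ \ge\ C_\star .$$
Moreover, $C_\star>0$ if and only if $\omega(\nabla V_1)>0$ on a subset of $O$ of positive volume.

(b) Under Assumption 2, a $\sqrt w$-grid with bounding boxes and exact intervals achieves $V_0(x_0)-\lambda=O(K\sqrt w)$.

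(c) If in addition $K=2$ and $\hat B\mathcal U$ is an ellipsoid, which is automatic for $n=1$, then the ratio in (a) converges to $C_\star$. Convex polytopic cells and point targets suffice.

Part (a) allows any number of cells, of any shape, and any targets. Its positivity condition holds whenever $E(x_0)$ spans $\mathbb R^n$ and $V_1$ is not locally constant on $O$.

**Example 1.** Take $x_{k+1}=x_k+u_k+q_k+\eta_k$ with centered Gaussian noise, $\mathcal U=\mathcal Q=\mathcal G=[-1,1]$, and $\mathcal Z=[-4,4]$. By induction, each $W_k$ is even and strictly decreasing on $[0,\infty)$. Thus $V_1(x)=W_1(|x|-1)$ on $O$, and $C_\star>0$ for every $K\ge2$. The best certificate loses $\Theta(\sqrt w)$, while the best controller loses $O(w)$.

## 5 Deflated Abstractions

Theorem 1 can be read backward: to cover a given box, it suffices to count with a smaller one. Suppose that $\log\phi$ is known to be $L$-Lipschitz in each coordinate on $\mathcal Z-Y^+$. On an $h$-grid, proceed as follows.

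**1) Bound the error.** Compute the bounding box $S^+$ of $T+\Delta_i$, with half-widths $e_r$.

**2) Deflate.** Let $S$ be the concentric box with half-widths $a_r=Lh\,e_r$.

**3) Count.** Apply (3) with $S$ to the grid cells, and with $S^+$ to the absorbing cell.

**Theorem 4 (Deflation).** Under Assumption 2, there are $C,h_0,w_0>0$, independent of $K$, such that the following holds for all $h\le h_0$ and $w\le w_0$. Certificates of the deflated iMDP are valid for all plants of level $w$. With exact intervals, its optimal policy satisfies

$$\lambda\ge V_0(x_0)-CK(h+w).$$

The proof uses the following estimate, which also gives Theorem 3(b) on taking $a=\bar dw$ and $h=\sqrt w$.

**Lemma 3.** Under Assumption 2, let $h$ and $w$ be small. On an $h$-grid, suppose that the lower bounds $\underline p_j$, $j\ge1$, for each target $\{y\}$ are the exact ones of a box with half-widths at most $a$ and center within $\sqrt n\,\bar dw$ of $y$. Then the optimal policy has $\lambda\ge V_0(x_0)-CK(h+w+a/h)$, where $C$ is independent of $K,h,w,a$.

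*Proof of Theorem 4.* Choose $h_0,w_0$ so that Lemma 3 applies, $Lh\le1$, $Le_r\le1/2$, and $S^+\subseteq Y^+$. By (6) and $\coth s\ge1/s$,

$$\rho(a_r)\ge\frac{a_r}{L(h/2+a_r)}=\frac{e_r}{1/2+Le_r}\ge e_r\ge a_r .$$

Theorem 1(a) places every true probability of entering a grid cell within its interval. Step 3 does the same for $P_0$. Backward induction therefore proves validity. Lemma 3 with $a=Lh\bar dw$ bounds the loss. ∎

Validity also holds for sampled intervals that contain the exact ones, so the existing sampling procedure can be reused.

## 6 Worked Example

Take $x_1=x_0+u_0+q_0+\eta_0$ with $x_0=0$, $K=1$, and $\phi(z)=\frac12e^{-|z|}$. Let $\mathcal Z=\mathcal U=[-2,2]$, $\mathcal G=[1,2]$, and $\mathcal Q=[-1,1]$. Use the single target $\{0\}$ and cells of width $h>2w$, where $1/h$ is an integer.

The successor set straddles two non-goal cells at least as often as two goal cells. Hence all goal cells can receive their lower bounds simultaneously, and

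$$\lambda=\mu\,\frac{\sinh(h/2-w)}{\sinh(h/2)},\qquad \mu=\tfrac12(e^{-1}-e^{-2}).$$

The worst plant of level $w'$ succeeds with probability $\mu e^{-w'}$. The certificate is therefore valid exactly up to level $\log(\mu/\lambda)$, which is asymptotic to $w\coth(h/2)$ as $w\to0$.

The table evaluates these formulas at $w=0.01$, where the true worst case is $0.1151$. For the deflated certificate, $w$ is replaced by $hw$.

| Cell width $h$ | Certificate | Valid up to level | Deflated certificate |
|---|---|---|---|
| 1 | 0.1138 | 0.022 | 0.1138 |
| 0.5 | 0.1115 | 0.042 | 0.1139 |
| 0.1 | 0.0930 | 0.223 | 0.1139 |
| 0.025 | 0.0233 | 1.609 | 0.1139 |

## 7 Conclusions and Future Work

Under regular noise, the cell size of a counting abstraction determines how much uncertainty it guards against. Under the nondegeneracy condition of Theorem 3, even the best partition pays a square-root price for a small uncertainty.

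**Scope.** The margins require a regular density and disturbances that do not react to the current noise. Deflation also requires a bound on $L$, which the original distribution-free method does not. Our lower bound concerns intervals containing (3), and says nothing against other ways to construct iMDPs.

**Longer horizons.** We determined the leading constant only for two steps and ellipsoidal input sets. For longer horizons, one partition must serve several value functions, and the optimal cell shapes remain open.

## A Proofs

### Proof of Theorem 1

**(a)** Let $m$ be the center of $S$, and write $P_j-m=\prod_rI_r$. The endpoints of (3) are the integrals of $\phi$ over $\prod_rI_r^-$ and $\prod_rI_r^+$, with $a=a_r$ in coordinate $r$. The probability that $b+\eta\in P_j$ is the integral over $\prod_r(I_r+m_r-b_r)$. Replace one factor at a time, using Lemma 1 and Fubini's theorem. All intermediate boxes lie in $P_j-S^+$.

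**(b)** We show backward in $k$ that the conditional failure probability is at most $\Lambda(1-v_k(x_k))$. This is clear if $x_k\in\mathcal G$ or $v_k(x_k)=0$.

Otherwise, let $p$ be the conditional law of the next cell. Put $p'_0=\min\{p_0,\bar p_0\}$ and $p'_j=p_j$ for $j\ge1$. Since $p_0\le\Lambda p'_0$, the induction hypothesis bounds the failure probability by

$$\Lambda\sum_jp'_j(1-v_{k+1}(j)).$$

By (a), the entries with $j\ge1$ lie in their intervals. If $p_0>\bar p_0$, increase them within their intervals until the total is one. If $p_0<\underline p_0$, move mass from them to $P_0$ until that entry equals $\underline p_0$. These changes are possible because $\sum_j\underline p_j\le1\le\sum_j\bar p_j$, and neither decreases the displayed sum. The result is feasible in (4), so the sum is at most $1-v_k(x_k)$.

**(c)** Take $x_1=x_0+u_0+q_0+\eta_0$, $K=1$, $\phi(z)=\frac L2e^{-L|z|}$, and the target $\{0\}$. Divide $\mathcal Z=\mathcal U=[-Nh,Nh]$ into cells of width $h$. Make all of them goal cells except one fixed cell $I\subset(e,\infty)$ that contains $x_0$.

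The exact upper bound for $I$ is $e^{L\rho(a)}\mathbb P\{\eta\in I\}$, so

$$1-\lambda\le e^{L\rho(a)}\mathbb P\{\eta\in I\}+\bar p_0 .$$

Under the shift $e$, the plant fails with probability at least $\exp(Le)\,\mathbb P\{\eta\in I\}$. This is larger for large $N$, since $\bar p_0\to0$. ∎

### Proof of Theorem 2

Choose $r\le1$ such that $\mathcal G$ and $\mathcal Z\setminus\mathcal G$ each contain a closed ball of radius $4r$, and set $h_0=r$. Let

$$\varepsilon=\min_{y\in Y}\mathbb P\{y+\eta\notin\mathcal Z\}>0,$$

and let $\pi_0\in(0,1)$ be $\phi_{\min}$ times the volume of a ball of radius $r$. Consider the two concentric balls of radius $3r$. Every $v_k$ equals $1$ on the first. By (5), it is at most $1-\varepsilon$ on the second.

**(a)** Consider an active state $x$ with nominal successor $y$. A plant of level $w'$ adds an error $w'd$ with $d\in E(x)$. Writing $v=v_{k+1}$, it suffices to prove

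$$\mathbb E\,v(y+w'd+\eta)\ge v_k(x), \tag{10}$$

since backward induction then gives the claim. For $d=0$, this follows from (4).

Otherwise, apply Lemma 2 to the pair $0$ and $d'=\min\{w,h/\bar d\}\,d$. Then $0<|d'|\le h$. Call $z$ a *cut* if $z$ and $z+d'$ lie in different cells. We have $v-\chi\ge0$ everywhere, and at a cut (8) gives

$$v(z)-\chi(z)\ge(v(z)-t)_++(t-v(z+d'))_+ .$$

Select the first ball if $t\le1-\varepsilon/2$, and the second otherwise. The right-hand side is at least $\varepsilon/2$ when $z$ and $z+d'$ both lie in the selected ball.

Put $M=\lfloor h/|d'|\rfloor+1\le2h/|d'|$. Start within distance $r$ of that ball's center and take $M$ steps of $d'$. The chain stays in the ball. Its endpoints are more than $h$ apart, so one step is a cut. Thus $M$ translates of the set of these cuts cover a ball of radius $r$, and $y+\eta$ is such a cut with probability at least $\pi_0/M$. It follows that

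$$\mathbb E\,v(y+\eta)-v_k(x)\ \ge\ \frac{\varepsilon\pi_0}{2M}\ \ge\ \frac{\varepsilon\pi_0}{4\bar d}\,|d|\min\{1,w/h\}.$$

By (2), the error reduces the expectation by at most $\beta w'|d|$ if $w'\le1/\bar d$. This proves (10) for small enough $c$.

**(b)** Let $\ell=rd_0w$. Each set $S+\eta$ contains a segment of length $\ell$ starting at $y+\eta$, for some $y\in Y$. Suppose that $h\le\pi_0\ell$. No cell $P_j$ with $j\ge1$ contains the segment, so all their lower bounds vanish.

With probability at least $\pi_0$, the segment lies in the second ball, where it meets at least $\ell/h$ non-goal cells. Their upper bounds therefore sum to at least $\pi_0\ell/h\ge1$. Every action thus admits a distribution that avoids all goal cells, and $\lambda=0$. It remains to take $c\le\pi_0r$. ∎

### Proof of Lemma 3

We first record a geometric fact. For small $h$ and any $y\in\mathcal R(x)$,

$$\text{some ball of radius } h \text{ within distance } O(h) \text{ of } y \text{ lies in } \bigcap_{|x'-x|\le h}\mathcal R(x'). \tag{11}$$

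Indeed, $\mathcal R(x)$ is convex and contains a ball of fixed radius. Contract that ball toward $y$ until its radius is $(1+\|\hat A\|)h$. The concentric ball of radius $h$ lies in each $\mathcal R(x')=\mathcal R(x)+\hat A(x'-x)$.

Let $x\in\mathcal Z\setminus\mathcal G$. By (11), applied with $\sqrt n\,h$, its cell has an enabled target $y$ with $W_k(y)\ge V_k(x)-O(h)$. Let $m$ be the center of the associated box. Shrinking a cell by at most $a$ on each side removes at most a fraction $4na/h$ of its volume. Hence

$$v_k(x)\ge\sum_{j\ge1}\underline p_jv_{k+1}(j)\ge\mathbb E\,v_{k+1}(m+\eta)-4n\phi_{\max}\operatorname{vol}(\mathcal Z)\,a/h .$$

By (2), replacing $m$ with $y$ costs $O(w)$. Therefore

$$\sup(V_k-v_k)\le\sup(V_{k+1}-v_{k+1})+O(h+w+a/h).$$

Since $v_K=V_K$, the lemma follows. ∎

### Proof of Theorem 3(a)

Write $f=V_1$. The integral in (9) is continuous in $(y,t)$ on a compact set. The gradient of a Lipschitz function vanishes almost everywhere on each level set. These two facts give the criterion for $C_\star>0$.

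**Reduction to one step.** Take abstractions along a sequence $w\to0$ for which $(V_0(x_0)-\lambda)/\sqrt w$ has a finite limit. We must show that the limit is at least $C_\star$.

Since $V_0(x_0)>0$, the cell of $x_0$ is eventually active. Choose $y_w\in\mathcal R(x_0)$ in its selected target, and obtain $t_w,\chi_w$ from Lemma 2. The function $g_w=f-\chi_w$ is nonnegative by (5) and (7), and

$$V_0(x_0)-\lambda\ \ge\ \big[V_0(x_0)-W_0(y_w)\big]+\int\phi(z-y_w)\,g_w(z)\,dz. \tag{12}$$

Pass to a subsequence with $y_w\to y$ and $t_w\to t$. Both terms on the right are nonnegative, so $y\in Y^\star$.

**Loss along a short chain.** Fix $d,d'\in E(x_0)$, a number $\tau>0$, and a point $z\in O$ where $f$ is differentiable. Put

$$\sigma=|\nabla f(z)\cdot(d'-d)|,\qquad\gamma=|f(z)-t|,\qquad M=\lceil\tau/\sqrt w\rceil,\qquad z_m=z+mw(d'-d).$$

Call $m\in\{0,\dots,M-1\}$ a cut if $z_m+wd$ and $z_m+wd'=z_{m+1}+wd$ lie in different cells. All these points are within $O(\sqrt w)$ of $z$. At a cut, (5) and (8) give

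$$g_w(z_m)\ge f(z)-t+2(t-f(z))_+-o(1)=\gamma-o(1),$$

uniformly in $m$. So there are numbers $\gamma_w\in[0,1]$ tending to $\gamma$ such that $g_w(z_m)\ge\gamma_w$ at every cut.

Split $0,\dots,M-1$ into $N$ consecutive runs by ending a run at each cut and at $M-1$. On a run, $v_1(z_m+wd)$ is constant. By (5), it is at most $f(z_{m^*}+wd)$, where $m^*$ is the end of the run at which the linearization of $f$ at $z$ is smallest. Thus (7) and differentiability give, uniformly,

$$g_w(z_m)\ge\sigma w\,|m-m^*|-o(\sqrt w).$$

On a run of length $\ell$, the numbers $|m-m^*|$ for all but the last index sum to at least $(\ell^2-3\ell)/2$. The last index is a cut in at least $N-1$ runs. The squared run lengths sum to at least $M^2/N$. Consequently,

$$\sum_{m<M}g_w(z_m)\ \ge\ \frac{\sigma wM^2}{2N}+(N-1)\gamma_w-M\,o(\sqrt w).$$

The inequality of arithmetic and geometric means eliminates $N$ and gives

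$$\liminf_{w\to0}\frac1{M\sqrt w}\sum_{m<M}g_w(z_m)\ \ge\ \sqrt{2\sigma\gamma}-\frac1\tau . \tag{13}$$

**Integration.** Let $F$ be a compact subset of an open set $O'\subseteq O$. For small $w$, all chains starting in $F$ stay in $O'$. Translation invariance of volume then gives

$$\int_{O'}\phi(z-y_w)g_w(z)\,dz\ \ge\ \int_F\frac1M\sum_{m<M}\phi(z_m-y_w)g_w(z_m)\,dz .$$

Divide by $\sqrt w$, apply Fatou's lemma and (13), and let $\tau\to\infty$. The lower limit of the left-hand side is at least

$$\int_F\phi(z-y)\sqrt{2\,|\nabla f(z)\cdot(d'-d)|\,|f(z)-t|}\ dz .$$

Finitely many disjoint compact subsets of $O$ have disjoint open neighborhoods. We may therefore add these bounds, using a different pair $(d,d')$ on each set. Now take a countable dense family of pairs, split $O$ according to which of its first $p$ pairs is best, and approximate the parts from inside by compact sets. Letting $p\to\infty$ replaces $|\nabla f\cdot(d'-d)|$ with $\omega(\nabla f)$. Together with (12), this proves the claim. ∎

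### Proof of Theorem 3(c)

Let $(y,t)$ attain the minimum in (9), and again write $f=V_1$. By part (a), it suffices to construct matching abstractions.

**Choosing cell shapes.** A *brick* $\Omega$ is a rotated box with orthonormal axes $\nu_r$ and side lengths $s_r$. Define its cost by

$$c_\Omega(z)=\sum_r\Big(\frac{s_r}2\,|\nabla f(z)\cdot\nu_r|+|f(z)-t|\,\frac{\omega(\nu_r)}{s_r}\Big). \tag{14}$$

Align $\nu_1$ with $\nabla f(z)$, optimize $s_1$, and let the other sides grow. This shows that

$$\inf_\Omega c_\Omega(z)\le\sqrt{2\,\omega(\nabla f(z))\,|f(z)-t|}.$$

The infimum can be taken over a countable dense family of bricks, and each $c_\Omega$ is bounded.

Fix $\epsilon>0$. By dominated convergence, some finite family satisfies $\int_O\phi(z-y)\min_\Omega c_\Omega(z)\,dz<C_\star+\epsilon$. Approximate in volume the sets on which each member is best. We obtain a division of $\mathcal Z\setminus\mathcal G$ into finitely many boxes, with one brick $\Omega(z)$ per box, such that

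$$\int_O\phi(z-y)\,c_{\Omega(z)}(z)\,dz\le C_\star+2\epsilon. \tag{15}$$

Tile each box periodically with copies of $\sqrt w\,\Omega$, clipped at its boundary. Keep $\mathcal G$ as one cell. Split the cell of $x_0$ into at most $2n+1$ convex pieces, so that the piece containing $x_0$ has diameter $O(w)$.

At time $0$, give this piece a point target $y_w=y+O(w)$, which exists by (11). At time $1$, give each cell $P\subseteq\mathcal Z\setminus\mathcal G$ a target $y_P$ that maximizes $W_1$ over $\bigcap_{x\in P}\mathcal R(x)$. Use exact intervals, with $S$ the closed convex hull of $T+\Delta_i$.

**Loss from resolution.** The goal is a single box, so $v_1\ge W_1(y_P)-O(w)$ on $P$. By (11), $0\le f-v_1=O(\sqrt w)$ uniformly.

For a finer bound, fix $z\in O$ where $f$ is differentiable. Let $P$ be its cell, and let $y_z$ maximize $W_1$ on $\mathcal R(z)$. The function $W_1(y')=\int_{\mathcal G}\phi(x-y')\,dx$ is continuously differentiable. Put $p=\nabla W_1(y_z)$. Near $z$, we have $f(x)\ge W_1(y_z+\hat A(x-z))$, with equality at $z$. Hence $\nabla f(z)=\hat A^\top p$. We claim that

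$$f(z)-v_1(z)\le\theta+o(\sqrt w),\qquad\theta=\sup_{x\in P}\nabla f(z)\cdot(z-x). \tag{16}$$

If $p=0$, this follows from (11). Otherwise, $p$ is an outer normal of the ellipsoid $\mathcal R(z)$ at $y_z$. Set

$$y'=y_z-(\theta+w^{3/4})\,p/|p|^2 .$$

For $x\in P$, the vector $\xi=y'+\hat A(z-x)-y_z$ satisfies $|\xi|^2=O(w)$ and $p\cdot\xi\le-w^{3/4}$. For small $w$, this implies $y_z+\xi\in\mathcal R(z)$, that is, $y'\in\mathcal R(x)$. Thus $W_1(y_P)\ge W_1(y')=f(z)-\theta-o(\sqrt w)$, which proves (16).

If $m(z)$ is the center of the unclipped brick containing $z$, then

$$\theta\le\frac{\sqrt w}2\sum_rs_r|\nabla f(z)\cdot\nu_r|+\nabla f(z)\cdot(z-m(z)).$$

On each box, $(z-m(z))/\sqrt w$ is bounded and periodic, with mean zero and vanishing period. It therefore tends weakly to zero. By (16) and dominated convergence, the upper limit of $w^{-1/2}\,\mathbb E(f-v_1)(y_w+\eta)$ is at most the contribution of the first term of (14) to (15).

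**Loss from the intervals.** Let $p_j=\mathbb P\{y_w+\eta\in P_j\}$. Using our fixed $t$ in (4) gives

$$\mathbb E\,v_1(y_w+\eta)-\lambda\ \le\ \sum_j\max\{p_j-\underline p_j,\ \bar p_j-p_j\}\,|v_1(j)-t|. \tag{17}$$

The initial successor set contains $y_w$ and has width $w(\omega(\nu_r)+o(1))$ along $\nu_r$. The density varies by a factor $1+o(1)$ around each brick. So for an unclipped brick, the maximum in (17) is at most

$$p_j\sqrt w\,\Big(\sum_r\omega(\nu_r)/s_r+o(1)\Big),$$

uniformly over the bricks.

There are $O(w^{-(n-1)/2})$ clipped or split cells. Each is convex with diameter $O(\sqrt w)$, so the points within $O(w)$ of its boundary have volume $O(w^{(n+1)/2})$. These cells contribute $O(w)$ in total, as do $\mathcal G$ and $P_0$.

Since $v_1\to f$ uniformly, the upper limit of (17) divided by $\sqrt w$ is at most the contribution of the second term of (14) to (15).

Finally, $V_0(x_0)-W_0(y_w)=O(w)$. Adding the three losses gives

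$$\limsup_{w\to0}\frac{V_0(x_0)-\lambda}{\sqrt w}\le C_\star+2\epsilon .$$

Since $\epsilon$ was arbitrary, the proof is complete. ∎
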